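\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]

\title{A Short Correctness Proof for the\\ Quantum Privacy-Preserving Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding noise to training examples helps to hide them, but it may also prevent learning. Ying, Ying and Feng proposed a quantum protocol in which a perceptron is checked on the true examples and updated with noisy ones. Their main learning theorem says that it finds a correct classifier for every noise distribution of mean zero. In this paper, we derive that theorem from one elementary inequality for the Euclidean norm. The new proof has two advantages: (1) it examines a single update, and needs no law of large numbers or characteristic function; (2) under the same hypotheses, which allow infinite variance, it shows that the expected number of updates is finite. We also observe that the separate cheat-sensitivity theorem for the protocol needs a restriction on the attacker.
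\end{abstract}

\section{Introduction}
Randomization is a standard tool in privacy-preserving machine learning: the owner of the data releases only perturbed records \cite{AS}. Usually, more noise means a less accurate classifier. The quantum protocol of Ying, Ying and Feng \cite{YYF} avoids this loss for the perceptron. A quantum subroutine tells the learner whether the true example is misclassified, and the perturbed example is used only for the update. The protocol rests on its correctness theorem \cite[Theorem 5.1]{YYF}, by which \emph{any} noise of mean zero leads to a correct classifier. This is why the owner need not reveal the noise distribution.

The purpose of this paper is to give a simpler proof of that theorem. The proof has the following features:
\begin{itemize}
\item It is local. We exhibit a nonnegative function of the classifier whose expectation drops by at least a fixed amount at every update. No sum of noise vectors has to be estimated.
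\item It keeps the full generality of the theorem. The noise need not be bounded or symmetric, and need not have any moment beyond the first.
\item It gives a stronger conclusion, namely termination in finite expected time.
\end{itemize}

Section \ref{sec:pre} recalls the protocol. Section \ref{sec:cor} explains the idea, states the theorem and compares the two proofs. Section \ref{sec:priv}, on which the correctness proof does not depend, shows why the cheat-sensitivity theorem of \cite{YYF} cannot be reproved as stated, and gives a version that holds. Section \ref{sec:con} concludes. The whole correctness proof is in Appendix \ref{app:main}.

\subsection{Related Works}
The closest work is \cite{YYF}, which contains the only earlier proof we know for arbitrary noise of mean zero. Like ours, it starts from Novikoff's comparison between the norm of the weight vector and its inner product with a separator \cite{Nov}. Working with a single ``measure of progress'' is the viewpoint of Grove, Littlestone and Schuurmans \cite{GLS}. Bounding a stopping time by summing expected decrements is Foster's drift argument \cite{Fos}. The smoothed norm $\sqrt{L^2+\|\cdot\|^2}$ is the familiar pseudo-Huber function, up to normalization. None of these ingredients is new. Our contribution is the observation that together they handle merely integrable noise in one step.

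Other short arguments require more of the noise. Ridgway's proof of perceptron convergence, recently extended by Bauschke and Tung \cite{BT}, tracks a squared distance, so its direct noisy version needs finite variance. Jain et al.\ \cite{JRPV} also assume finite variance, for a distributed perceptron with noisy links. For stochastic gradient descent, Fatkhullin, H\"ubler and Lan \cite{FHL} replace the squared distance by its $p$-th power, $1<p\le2$, and assume a $p$-th moment. Our choice of the first power is in the same spirit.

\section{Preliminary}\label{sec:pre}
We follow the setting of \cite{YYF}.

\subsection{Perceptron}
Alice owns a training set $D$ of $N$ examples $(\vec x_i,c_i)\in\R^k\times\{0,1\}$. Bob holds a classifier $(\vec w,b)$, for which $f(\vec x)=1$ if $\vec w\cdot\vec x+b>0$ and $f(\vec x)=0$ otherwise. It is \emph{correct} if $f(\vec x_i)=c_i$ for all $i$.

The protocol \cite[Algorithm 2]{YYF} starts from $\vec w=0$, $b=0$ and makes passes through $D$, each in an order chosen by Alice independently of the noise. The iteration that visits example $i$ has two steps:
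\begin{itemize}
\item[\textbf{S1}] Bob obtains $d=f(\vec x_i)$ from Alice's quantum data system.
\item[\textbf{S2}] Bob receives $c_i$ and $\vec x_i+\vec r$. If $d\ne c_i$, he makes the \emph{update}
\[
\vec w\leftarrow\vec w+(c_i-d)(\vec x_i+\vec r),\qquad b\leftarrow b+(c_i-d).
\]
\end{itemize}
Each iteration uses a fresh independent copy of a random vector $\vec r\in\R^k$. As usual, ``mean zero'' means $\E\|\vec r\|<\infty$ and $\E\vec r=0$. The protocol terminates after the first pass without an update. Taking $\vec r=0$ gives the original perceptron algorithm.

As in \cite{YYF}, correctness concerns honest parties and eventual termination, so the number of passes is not capped. A cap is treated in Corollary \ref{cor:rate}.

\subsection{The Quantum Data System}\label{sec:sys}
Here $\vec x$ is encoded as a string $x$ of $nk$ bits. In each of three rounds Alice sends one result qubit and $nk$ data qubits. Bob should apply $U_f\ket{a,v}=(-1)^{af(v)}\ket{a,v}$ and return them.

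One round, chosen uniformly, is the \emph{data round}. Alice sends $\ket+\ket x$, checks that the returned data qubits hold $x$, and measures the result qubit in the basis $\ket\pm$ to obtain $d$. In the other two rounds she sends the same \emph{test state}
\[
\tfrac1{\sqrt2}\bigl(\ket{0,y}+(-1)^u\ket{1,y\oplus e_m}\bigr),
\]
where the string $y$, the bit $u$ and the position $m$ are uniform, and $e_m$ is the $m$-th unit string. (We have absorbed the swap gate of \cite{YYF} into $y$.) She checks that each returned state lies in the \emph{test plane} spanned by $\ket{0,y}$ and $\ket{1,y\oplus e_m}$, and measures its sign in the basis $(\ket{0,y}\pm\ket{1,y\oplus e_m})/\sqrt2$. She aborts if a check fails or the two signs differ. Otherwise she announces $d$.

The operator $U_f$ changes the signs of both tests in the same way, and it turns $\ket+\ket x$ into $\ket-\ket x$ exactly when $f(x)=1$. So an honest Bob always passes and receives $d=f(x)$. This is the only quantum fact needed for correctness.

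\section{Correctness of the Quantum Perceptron}\label{sec:cor}

\subsection{The Proof Idea}
Write the classifier as one vector $\omega$, and let $\omega^*$ be a unit separator with margin $\gamma$. Consider the gap in the Cauchy--Schwarz inequality,
\[
V(\omega)=\|\omega\|-\omega^*\cdot\omega\ \ge\ 0 .
\]
To first order, an update lowers $V$ by at least $\gamma$ on average, because the noise has mean zero. The error comes from the curvature of the norm, which is small far from the origin. We therefore give $\omega$ an extra coordinate with a large constant value $L$. The protocol never sees this coordinate, but it keeps $\omega$ far enough from the origin to make the expected error at most $\gamma/2$. As $V$ starts at $L$, at most $2L/\gamma$ updates are expected.

\subsection{Theoretical Analysis}
The first assertion below is \cite[Theorem 5.1]{YYF}. The second comes with our proof.

\begin{thm}\label{thm:main}
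Let the noise have mean zero, and let $D$ be a training set on which the original perceptron algorithm terminates. Then with probability $1$ the protocol terminates and outputs a correct classifier. Moreover, the number $M$ of updates satisfies $\E M<\infty$.
\end{thm}

A higher moment makes the bound explicit. Let $R=\max_i\|(\vec x_i,1)\|$, and let $\gamma>0$ satisfy $(2c_i-1)(\vec w^*\cdot\vec x_i+b^*)\ge\gamma$ for some unit vector $(\vec w^*,b^*)$ and all $i$.

\begin{cor}\label{cor:rate}
Under the hypotheses of Theorem \ref{thm:main}, the protocol needs more than $T$ passes with probability at most $\E M/T$. If also $\E\|\vec r\|^p<\infty$ for some $1<p\le2$, then
\[
\E M\le2\left(\frac{4^{2-p}\,\E(R+\|\vec r\|)^p}{\gamma^p}\right)^{1/(p-1)}.
\]
\end{cor}

For $p=2$ and $\vec r=0$ this is twice Novikoff's bound $R^2/\gamma^2$.

\subsection{Comparison with the Original Proof}
The proof in \cite[Appendix A.3]{YYF} expands the squared norm of the classifier over the whole history of updates. This leaves a squared sum of noise vectors and a double sum of products of examples and noise. They are controlled by two weak laws of large numbers whose coefficients depend on the past \cite[Lemma A.4]{YYF}. Those laws are approached through characteristic functions and L\'evy's continuity theorem, and termination is then deduced by contradiction.

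The cross terms arise from squaring the norm. With the norm itself, the noise enters through a linear term of mean zero and a remainder that is already integrable. Thus the expansion, both weak laws and the contradiction argument disappear. In their place, dominated convergence is used once, to choose $L$.

\section{Privacy Analysis for the Data System}\label{sec:priv}
Correctness does not imply privacy. The cheat-sensitivity theorem \cite[Theorem 4.1]{YYF} asserts that any measurement or entangling operation by Bob is detected with positive probability. This fails when Bob keeps a memory between rounds.

\subsection{Examples of Attacks}
\begin{exam}[Classical memory]
In every round Bob performs the two-outcome measurement of the parity of all $nk+1$ qubits. The two test states have the same definite parity and are undisturbed. In the data round the parity is uniform and the data qubits are unchanged. If the third parity differs from both earlier ones, then the third round must be the data round, and Bob measures its data qubits. He learns $x$ with probability $\frac13\cdot\frac12=\frac16$, and Alice never aborts.
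\end{exam}

\begin{exam}[Quantum memory]\label{ex:xor}
In every round Bob applies $U_f$ and adds the data qubits, by CNOT gates, into one and the same initially blank register. The data round adds $x$ and is undisturbed. After $U_f$, each test state is $(\ket{\bar0}+\ket{\bar1})/\sqrt2$, where $\ket{\bar0}=\ket{0,y}$ and $\ket{\bar1}=\pm\ket{1,y\oplus e_m}$. Deferring Alice's measurements, the two tests and the register end in the state
\[
\tfrac12\bigl(\ket{\bar0\bar0}+\ket{\bar1\bar1}\bigr)\ket x
+\tfrac12\bigl(\ket{\bar0\bar1}+\ket{\bar1\bar0}\bigr)\ket{x\oplus e_m}.
\]
This state is invariant under exchanging $\bar0$ and $\bar1$ in both tests, so Alice's two signs always agree. Bob measures his register and obtains $x$ with at most one wrong bit.
\end{exam}

\subsection{Theoretical Analysis}
The proof of \cite[Lemma A.1]{YYF} infers from the agreement of the two signs that each is deterministic. In Example \ref{ex:xor} they are random but equal. The inference is valid for a \emph{memoryless} Bob, who in round $j$ applies a fixed isometry $W_j:\mathcal H\to\mathcal H\otimes\mathcal E_j$, returns the $nk+1$ qubits $\mathcal H$, and sets $\mathcal E_j$ aside.

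\begin{thm}\label{thm:priv}
Let $nk\ge2$. If a memoryless Bob passes the tests with probability $1$, then his state on $\mathcal E_1\otimes\mathcal E_2\otimes\mathcal E_3$, before $d$ is announced, does not depend on $x$.
\end{thm}

\section{Conclusion and Discussion}\label{sec:con}
The correctness of the quantum privacy-preserving perceptron follows from a one-step estimate for the Cauchy--Schwarz gap, once a constant coordinate is appended to the classifier. The argument allows any order of the examples and any dependence among the coordinates of $\vec r$. It also applies to every exact implementation of Step \textbf{S1}. Hence it would remain valid if the data system were replaced by one that resists attackers with memory.

\appendix
\section{Proofs for Theorems}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Put $z_i=(2c_i-1)(\vec x_i,1,0)$ and $R=\max_i\|z_i\|$. Since the original algorithm terminates, a correct classifier exists. Lowering its bias slightly makes all $N$ inequalities strict. After normalizing, we have a unit vector $\omega^*=(\vec w^*,b^*,0)$ and $\gamma>0$ with $\omega^*\cdot z_i\ge\gamma$ for all $i$.

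\medskip
(1) \emph{An inequality.} For $L>0$ let $g_L(s)=\min\{s^2/(2L),\,2s\}$, an increasing function of $s\ge0$. If $\|\omega\|\ge L$, then for every vector $h$,
\begin{equation}\label{eq:norm}
\|\omega+h\|-\|\omega\|-\frac{\omega\cdot h}{\|\omega\|}\ \le\ g_L(\|h\|).
\end{equation}
Indeed, the left side is at most $2\|h\|$ by the triangle and Cauchy--Schwarz inequalities. It is at most $\|h\|^2/(2\|\omega\|)$ because
\[
2\|\omega\|\,\|\omega+h\|\le\|\omega\|^2+\|\omega+h\|^2=2\|\omega\|^2+2\,\omega\cdot h+\|h\|^2 .
\]
As $L\to\infty$, the variable $g_L(R+\|\vec r\|)$ tends to $0$ and is dominated by the integrable variable $2(R+\|\vec r\|)$. So we can fix $L$ with
\begin{equation}\label{eq:L}
\E\,g_L(R+\|\vec r\|)\le\gamma/2 .
\end{equation}

\medskip
(2) \emph{One update.} Represent Bob's classifier by $\omega=(\vec w,b,L)$, so that $\|\omega\|\ge L$ always. Let $V(\omega)=\|\omega\|-\omega^*\cdot\omega\ge0$. If a fixed $\omega$ misclassifies example $i$, then $\omega\cdot z_i\le0$, and the update adds $h=z_i+(2c_i-1)(\vec r,0,0)$. Here $\E h=z_i$ and $\|h\|\le R+\|\vec r\|$. By \eqref{eq:norm} and \eqref{eq:L},
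\begin{equation}\label{eq:drift}
\E V(\omega+h)-V(\omega)\ \le\ \frac{\omega\cdot z_i}{\|\omega\|}+\frac\gamma2-\omega^*\cdot z_i\ \le\ -\frac\gamma2 .
\end{equation}

\medskip
(3) \emph{Summation.} Fix the orders of all passes; the bound will not depend on them. Let $\omega_t$ be the vector after $t$ iterations, kept constant after termination. Let $A_t$ be the event that iteration $t$ takes place and makes an update. Since Step \textbf{S1} uses the true example, $\omega_{t-1}$ and $A_t$ are determined by the noise of the first $t-1$ iterations. Conditioning on that noise and applying \eqref{eq:drift} on $A_t$ gives
\[
\E V(\omega_t)\le\E V(\omega_{t-1})-\tfrac\gamma2\Pr(A_t).
\]
As $V(\omega_0)=L$ and $V\ge0$, summing over $t$ yields
\begin{equation}\label{eq:M}
\E M=\sum_{t\ge1}\Pr(A_t)\le\frac{2L}\gamma<\infty .
\end{equation}
Thus with probability $1$ there are finitely many updates, and some pass has none. The protocol stops after that pass, in which the final classifier was checked on every true example and made no mistake. \qed

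\subsection{Proof of Corollary \ref{cor:rate}}
If more than $T$ passes are needed, then $M\ge T$, and Markov's inequality gives the first claim. A minimum is at most any weighted geometric mean, so
\[
g_L(s)\le\Bigl(\frac{s^2}{2L}\Bigr)^{p-1}(2s)^{2-p}=\frac{4^{2-p}s^p}{2L^{p-1}} .
\]
Hence \eqref{eq:L} holds with $L^{p-1}=4^{2-p}\,\E(R+\|\vec r\|)^p/\gamma$. Substituting this $L$ in \eqref{eq:M} gives the second claim. \qed

\subsection{Proof of Theorem \ref{thm:priv}}
Any test state can occur in any round, so $W_j$ maps every test plane $P$ into $P\otimes\mathcal E_j$. Each basis vector $\ket{a,v}$ spans the intersection of two test planes, one with $m=1$ and one with $m=2$. Therefore $W_j\ket{a,v}=\ket{a,v}\ket{\xi_j(a,v)}$ for some unit vector $\xi_j(a,v)$.

Given Alice's choices, her two signs are independent and always equal, so each is deterministic. The two values of the sign in round $j$ have probabilities $\frac14\|\xi_j(0,y)\pm\xi_j(1,y\oplus e_m)\|^2$. Hence $\xi_j(0,y)=\pm\xi_j(1,y\oplus e_m)$ for all $y$ and $m$.

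The projector $\rho_j(a,v)$ onto $\xi_j(a,v)$ is thus unchanged when $a$ and one bit of $v$ are flipped together. These moves connect all strings $(a,v)$ of equal parity, so $\rho_j(a,v)$ equals $\rho_j^{\rm even}$ or $\rho_j^{\rm odd}$ according to that parity. If $j$ is the data round, Bob keeps
\[
\tfrac12\bigl(\rho_j(0,x)+\rho_j(1,x)\bigr)=\tfrac12\bigl(\rho_j^{\rm even}+\rho_j^{\rm odd}\bigr),
\]
which does not depend on $x$. Given Alice's choices, his full state is the tensor product of this state and those from the two tests, which do not involve $x$. Averaging over her choices proves the theorem. \qed

\end{document}
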